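# On the Complexity of Chart Parsing for Classes of Non-Projective Dependency Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which classes of dependency trees have polynomial chart parsers, and with what exponent, under two assumptions. The class must be closed under inserting a new leaf next to its head. The model must score, besides single edges, at least one of valence, vertically adjacent edges and horizontally adjacent edges.

Join two words of a tree if they are adjacent in the sentence or are scored together, and let $k$ be the largest treewidth of these graphs over the class. Then the smallest charts covering the class have size $\Theta(n^{k+1})$. The lower bound is unconditional and allows items of any form. For classes definable in monadic second-order logic, it is met by a parser that derives exactly the trees of the class, each once. If $k$ is infinite there are no polynomial charts and, under the Exponential Time Hypothesis, no polynomial parsing algorithm of any kind. For models with valence, it follows that several published parsers have optimal exponents, and that each exponent from three upwards has a unique largest closed class.

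## 1 Introduction

A dependency tree analyses a sentence by assigning a head to every word. In the Dutch clause *dat Jan Piet Marie zag helpen zwemmen* (Bresnan et al., 1982), each of the three verbs governs one of the three nouns, and these edges cross. Trees with crossing edges are called *non-projective*.

McDonald and Satta (2007) showed that inference over all trees is tractable when edges are scored independently, and hard when the model also constrains arity or scores neighbouring edges. Chart parsers for projective trees accommodate such information easily. They therefore proposed finding the classes of non-projective structures that can be chart parsed, and relating these classes to other syntactic formalisms.

Many such classes have since been found, each with its own parser. This catalogue does not tell us whether a given exponent is necessary, whether a larger class could be parsed in the same time, or why some natural classes have no known chart parser.

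We show that one parameter, which we call *width*, answers these questions. Our lower bounds assume that a word may always take an extra adjacent modifier, and that the model uses a basic form of arity, vertical Markovization or horizontal Markovization. Under these assumptions the optimal exponent of chart parsing is the width plus one. For models with valence this has the following consequences.

- The $O(n^7)$ parser for well-nested trees of gap degree one is optimal among chart parsers, as is the $O(n^4)$ parser for 1-endpoint-crossing trees.
- A single $O(n^4)$ parser covers all 1-endpoint-crossing trees, all $MH_4$ trees, and cross-serial constructions of any length.
- The well-nested trees, the trees of gap degree one and the 2-planar trees have no polynomial chart parsers.
- Within a chart-parsable class, every grammar stated in monadic second-order logic defines a language of a linear context-free rewriting system (LCFRS).

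The results concern exponents, and the constants in our general parser can be very large. We do not classify purely edge-factored chart parsing, for which the characterization is false (Section 6).

### 1.1 Related Work

Chart parsers for mildly non-projective classes include those of Gómez-Rodríguez et al. (2011), Pitler et al. (2013) and Satta and Kuhlmann (2013). Gómez-Rodríguez and Alemany-Puig (2026) give a recent survey, and Kuhlmann (2013) connects dependency structures with LCFRS. Spurious ambiguity has been removed for certain transition systems (Cohen et al., 2012) and for families of non-crossing graphs (Yli-Jyrä and Gómez-Rodríguez, 2017).

Gildea and Štefankovič (2007) and Gildea (2011) used treewidth to analyse the best factorization of a given rule. Their bounds do not exclude an unrelated deduction system for the same trees. Treewidth has also been combined with string order by Madhusudan and Parlato (2011) and Gildea et al. (2018). Bringmann and Wellnitz (2017) give a conditional lower bound for tree-adjoining grammar recognition.

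Jerrum and Snir (1982) proved an exponential monotone lower bound for the set of all spanning trees. The closest precedent for our lower bound is Komarath et al. (2020). They show that the homomorphism polynomial of a fixed graph of treewidth $k$ has monotone complexity $\Theta(n^{k+1})$, and we follow their plan of bounding how many monomials one gate can serve. Our setting needs an additional argument, because a chart may derive arbitrary extra trees and because no variable represents the adjacency of two words.

Our upper bound combines the decompositions of Arnborg et al. (1987) with the method of Courcelle (1990). See Bojańczyk and Pilipczuk (2017) for more on defining decompositions in logic. Section 5 builds on the treewidth lower bounds for constraint satisfaction of Grohe et al. (2001) and Marx (2010).

## 2 Preliminaries

A sentence has words $1,\dots,n$ and an artificial root $0$. A *tree* is a directed spanning tree rooted at $0$. We omit edge labels. If labels from a set $L$ affect only edge weights, they can be maximized or summed out in $O(|L|n^2)$ time.

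**Classes.** To *insert a modifier* is to add a new leaf immediately to the left or right of a word, with that word as its head. A class of trees is *closed* if it is non-empty and closed under this operation. It is *definable* if it is specified by a sentence of monadic second-order logic (MSO) over the edges and the word order. Such a sentence may quantify over words and sets of words, so it can refer to dominance, gaps and crossings.

**Models.** A *factorization* assigns to each tree $T$ a set of variables $\mathrm{var}(T)$, whose product is the weight of $T$. There is always a variable $w_{ij}$ for each edge $(i,j)$. There may also be:

- a *valence* variable for each word that has at least one dependent (compare Klein and Manning, 2004);
- finitely many types of *parts*, with a variable for each part of each type.

A part is a set of between $2$ and $r$ edges of $T$, for a constant $r\ge2$. Each type is specified by an MSO formula. We require that inserting a modifier never destroys a part.

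Two standard types are the *vertical pairs* $\{(h,i),(i,j)\}$ and the *horizontal pairs* $\{(i,j),(i,j')\}$, where $j$ and $j'$ are consecutive dependents on the same side of $i$. A factorization is *rich* if it includes valence or one of these two types.

**Charts.** A *chart* for length $n$ has a finite set of items, a goal item, and an acyclic set of rules $I\leftarrow I_1\cdots I_t$ with $t\ge0$. Each rule carries a list of variables. We require that every derivation of the goal collects exactly the variables $\mathrm{var}(T)$, each once, for some $n$-word tree $T$. We then say that it *derives* $T$. The *size* of the chart is the total length of its rules.

A chart is thus an instantiated semiring deduction system (Goodman, 1999), or equivalently a monotone circuit. Its items need not represent spans, and charts for different lengths may be unrelated.

A chart *covers* a class if it derives all its $n$-word members. It is *exact* if it also derives nothing else, and *unambiguous* if no tree has two derivations.

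**Width.** Let $H(T)$ be the undirected graph on $1,\dots,n$ that joins two words if they are consecutive or are mentioned by a common variable of $\mathrm{var}(T)$. The *width* of $T$ is the treewidth of $H(T)$. The width of a class is the supremum over its members. The *base width* is the width under a factorization without parts, where $H(T)$ consists of the dependencies between words and the path $1,2,\dots,n$.

Recall that a tree decomposition is a tree of vertex sets, called bags, such that each edge lies in a bag and the bags containing any one vertex form a non-empty subtree. Treewidth is the smallest possible maximum bag size, minus one. It does not increase under taking minors, and the complete graph $K_t$ has treewidth $t-1$.

**Main Theorem.** *Fix a rich factorization, and let $\mathcal C$ be a closed class of width $k$.*

1. *If $k$ is finite, the smallest charts covering $\mathcal C$ have size $\Theta(n^{k+1})$.*
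2. *If $k$ is finite and $\mathcal C$ is definable, this size is attained by exact unambiguous charts, constructible in $O(n^{k+1})$ time.*
3. *If $k$ is infinite, charts covering $\mathcal C$ have size $n^{\omega(1)}$. Under the Exponential Time Hypothesis, no polynomial-time algorithm always returns a tree at least as good as the best tree of $\mathcal C$.*

## 3 Classes of Bounded Width

In this section we construct the parser, prove the matching lower bound, and compare it with published algorithms.

### 3.1 Canonical Decompositions

Fix $k\ge1$ and a tree $T$, and write $H=H(T)$. For a set of words $C$, let $N(C)$ be its set of neighbours outside $C$. A connected set $C$ is *feasible* if $|N(C)|\le k$ and there is some $v\in C$ such that all components of $C\setminus\{v\}$ are feasible. We call such a $v$ a *pivot* for $C$. The following fact is standard.

**Lemma 1.** *Let $H_C$ be the graph induced on $C\cup N(C)$, with $N(C)$ completed to a clique. A connected set $C$ is feasible if and only if $|N(C)|\le k$ and $H_C$ has treewidth at most $k$.*

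*Proof.* If $C$ is feasible, take a bag $N(C')\cup\{v\}$ for each set $C'$ and pivot $v$ in the recursion. These bags form a tree decomposition of $H_C$.

Conversely, complete $H_C$ to a chordal graph whose cliques have size at most $k+1$. Take a perfect elimination order that ends with the clique $N(C)$. In each set $C'$ of the recursion, choose the last vertex $v$. Every member of $N(C')$ comes after $v$ and is joined to it by a path through earlier vertices. It is therefore a later neighbour of $v$ in the chordal graph, and there are at most $k$ of these. ∎

Treewidth at most $k$ is characterized by finitely many forbidden minors (Robertson and Seymour, 2004). Containing a fixed minor is expressible in MSO, and so is adjacency in $H(T)$. By Lemma 1, feasibility and being a pivot are MSO properties.

If $T$ has width at most $k$, the set of all words is feasible. Choose its leftmost pivot, and recurse in the same way on the remaining components. We call the result the *canonical decomposition* of $T$. It is a rooted tree with one node for each word.

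### 3.2 Argmax, Partition Function and Expectations

**Theorem 1.** *Fix any factorization, any definable class $\mathcal C$ and any $k\ge1$. The trees of $\mathcal C$ of width at most $k$ have exact unambiguous charts that can be constructed in $O(n^{k+1})$ time.*

*Proof.* We first tabulate all candidate decompositions, and then use a finite automaton to retain the canonical ones.

A *region* is a pair $(B,C)$ of disjoint sets of words such that $|B|\le k$, $C\ne\emptyset$, and every word next to a word of $C$ in the sentence lies in $B\cup C$. A *step* at $(B,C)$ consists of:

- a word $v\in C$;
- regions $(B_1,C_1),\dots,(B_t,C_t)$, where $B_i\subseteq B\cup\{v\}$ and the $C_i$ partition $C\setminus\{v\}$, listed in order of their leftmost words;
- a set of variables, each mentioning $v$ and otherwise only members of $B\cup\{0\}$.

The words of $B\cup\{v\}$ cut the rest of the sentence into at most $k+2$ intervals, and each $C_i$ is a union of these. Hence every set $B\cup\{v\}$ admits only a constant number of steps, and there are $O(n^{k+1})$ steps in all.

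A *plan* is a tree of steps that starts at $(\emptyset,\{1,\dots,n\})$ and expands every region it produces. Each word is chosen as $v$ exactly once, so we identify the nodes of a plan with words. The set $B$ at a node consists of ancestors of that node. A variable can therefore be recorded only at the lowest word that it mentions, and it occurs at most once.

We give each step a *label* by replacing the words of $B\cup\{v\}$ with their ranks from left to right. The label records $|B|$, the rank of $v$, the sets $B_i$, the variables, and whether each of $v-1$ and $v+1$ lies in $B$. The set of labels is finite and independent of $n$.

On the tree of labels, the relation "node $x$ has rank $j$ at node $v$" is definable in MSO, by following ranks along the path from $x$ to $v$. So the recorded variables are definable. The word order is definable too. Indeed, of two consecutive words, one has the other outside its set $C$, hence inside its set $B$, and its label records the adjacency.

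We can therefore write an MSO sentence $\psi$ about label trees that states the following.

1. The recorded adjacencies arrange all nodes in a single sequence, and the recorded edges form a tree $T\in\mathcal C$ of width at most $k$.
2. The recorded variables are exactly $\mathrm{var}(T)$.
3. For each node $v$, the set $C$ of nodes in its subtree is connected in $H(T)$, its recorded set $B$ is $N(C)$, and $v$ is the leftmost pivot for $C$. The subtrees of its children are the components of $C\setminus\{v\}$.

Since $H(T)$ joins consecutive words, the pairs $(N(C),C)$ of a canonical decomposition are regions. Thus each tree of $\mathcal C$ of width at most $k$ has a plan satisfying $\psi$. Conditions 2 and 3 make this plan unique.

Every MSO property of finite labelled trees of bounded rank is recognized by a deterministic bottom-up automaton (Thatcher and Wright, 1968). Take such an automaton for $\psi$. The chart has items $(B,C,q)$, where $q$ is a state. It has one rule for each step and each choice of states for the subregions, carrying the variables of the step. The goal is derived from $(\emptyset,\{1,\dots,n\},q)$ for each accepting $q$. By determinism, its derivations correspond bijectively to the plans satisfying $\psi$. ∎

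Evaluating this chart with $(\max,\times)$ gives the argmax. Evaluating it with $(+,\times)$ gives the partition function, and an outside pass gives the expectations of all variables. Each takes $O(n^{k+1})$ arithmetic operations.

Taking $\mathcal C$ to be the class of all trees, we obtain charts covering any class of width $k$, definable or not. This proves the upper bounds of the Main Theorem.

### 3.3 A Matching Lower Bound

**Theorem 2.** *Fix a rich factorization and a tree $T$ of width $k$. Any chart that derives every $n$-word tree obtainable from $T$ by inserting modifiers has size $\Omega(n^{k+1})$, where the constant depends only on $T$.*

We use modifiers to vary the positions of the words of $T$ independently. We then show that each derivation contains a rule that almost determines $k+1$ of the varying positions.

**Paddings.** Let $T$ have $m$ words, and let $N=\lfloor n/(2m+1)\rfloor\ge2$. Cut the sentence into consecutive intervals

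$$F_0,\;P_1,\;F_1,\;\dots,\;P_m,\;F_m$$

of $N$ words each, with $F_m$ also taking the remainder. Choose $p_u\in P_u$ for each word $u$ of $T$. For $1\le u<m$, choose $c_u\in F_u$ other than its last word, and put $c_0=0$ and $c_m=n$.

Connect the root and the $p_u$ as in $T$. Attach every other word $j$ with $c_{u-1}<j\le c_u$ to $p_u$. We call the result a *padding*. Paddings arise from $T$ by inserting modifiers. They have $2m-1$ coordinates, and there are at least $(N-1)^{2m-1}$ of them.

Let $G$ have one vertex for each coordinate: a *word vertex* $u$ for $p_u$, and a *cut vertex* $\hat u$ for $c_u$. Join $\hat u$ to $u$ and to $u+1$. Join two word vertices if they share an edge or a part of $T$. Contracting each $\hat u$ into $u$ gives $H(T)$.

**Splits.** At a constant factor in size, we may assume that every rule either has no antecedents and at most one variable, or has one or two antecedents and no variables.

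A node in a derivation of the goal *splits* the collected variables into those inside its subderivation and those outside. Given two splits at the same item $I$, we can exchange the subderivations. So the inside of either split, together with the outside of the other, is the variable set of some tree. This has three consequences.

- **(E1)** The set $D_I$ of words whose incoming edge is inside depends only on $I$. This holds because every word has exactly one incoming edge.
- **(E2)** If a split at $I$ separates a part from one of its edges $e$, then $e$ lies in every tree derived through $I$. To see this, combine the side containing the part with the opposite side of any other split. The resulting tree contains $e$, which must come from the other split.
- **(E3)** If a split at $I$ separates the valence variable of $p$ from an edge leaving $p$, then $p$ has a dependent in every tree derived through $I$. Here we keep the side containing the edge, and the other split must supply the valence variable.

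Consider a derivation of a padding. Let $V_u$ consist of the variables of all edges incident to $p_u$ and of all parts containing such an edge. At a node $\nu$, call $u$ *inner* if $V_u$ is entirely inside, *outer* if it is entirely outside, and *divided* otherwise.

Let $S(\nu)$ consist of the divided word vertices, together with each cut vertex that has one inner and one outer neighbour. Since parts survive the insertion of modifiers, adjacent word vertices have intersecting sets $V_u$. Consequently:

> (∗) In a connected subset of $G$ that avoids $S(\nu)$, the word vertices are all inner or all outer.

**Lemma 2.** *For each item $I$ and vertex $z$ of $G$ there is a set of at most three values with the following property. If a derivation of a padding has a node $\nu$ labelled $I$ with $z\in S(\nu)$, then coordinate $z$ of the padding takes one of these values.*

*Proof.* Let $z=\hat u$. The edges leaving $p_u$ are on one side and those leaving $p_{u+1}$ are on the other. So membership in $D_I$ changes exactly once along $F_u$, just after $c_u$. By (E1), this determines $c_u$.

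Now let $z=u$. Suppose first that the split separates an edge incident to $p_u$ from a part containing it, or separates the valence variable of $p_u$ from an edge leaving $p_u$. In a padding, $p_u$ is the only word of $P_u$ that has a dependent, and the only one whose head lies outside $P_u$. By (E2) or (E3), all paddings derived through $I$ have the same $p_u$. This case contributes one value.

Otherwise, the edges from $p_u$ to its left dependents all lie on one side of the split. With valence, they lie with the valence variable. With vertical pairs, they lie with the edge entering $p_u$. With horizontal pairs, each lies with the next. The same holds for the edges to its right dependents.

Each part in $V_u$ lies with an edge incident to $p_u$. As $u$ is divided, the leftward edges, the incoming edge and the rightward edges cannot all be on the same side.

Now read membership in $D_I$ along $P_u$, extended by one word at each end. It is constant to the left of $p_u$ and constant to the right of $p_u$, but not constant overall. Its first change occurs just before or just after $p_u$. This case contributes two values. ∎

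**Lemma 3.** *Every derivation of a padding has a node $\nu$ with two children $\nu_1,\nu_2$ such that $|S(\nu)\cup S(\nu_1)\cup S(\nu_2)|\ge k+1$.*

*Proof.* A *bramble* is a family of non-empty connected vertex sets, any two of which have a connected union. A graph of treewidth $k$ has a bramble for which at least $k+1$ vertices are needed to meet every member (Seymour and Thomas, 1993). Take such a bramble in $H(T)$. Its preimage under the contraction is a bramble in $G$ with the same property, and each member contains a word vertex.

Call a node $\nu$ *heavy* if some member of this bramble avoids $S(\nu)$ and has only inner word vertices. The root of the derivation is heavy. No leaf is heavy, since each $V_u$ contains at least three edges. Choose a heavy node $\nu$ with no heavy child, and let $K_0$ witness that it is heavy. An only child would give the same split, so $\nu$ has two children $\nu_1,\nu_2$.

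Suppose that a member $K$ avoids $S(\nu)\cup S(\nu_1)\cup S(\nu_2)$. Applying (∗) to $K\cup K_0$ shows that the word vertices of $K$ are inner at $\nu$. Take one of them. It is divided at neither child, so it is inner at one child. By (∗), $K$ witnesses that this child is heavy, a contradiction.

Hence $S(\nu)\cup S(\nu_1)\cup S(\nu_2)$ meets every member of the bramble. ∎

*Proof of Theorem 2.* For each padding, fix a derivation. Record the rule at the node given by Lemma 3, together with $k+1$ vertices from the union of the three sets. The rule has three items, so by Lemma 2 each of these $k+1$ coordinates has at most nine possible values. If there are $R$ rules, then

$$(N-1)^{2m-1}\;\le\;R\cdot2^{2m-1}\cdot9^{k+1}\cdot N^{2m-1-(k+1)}.$$

Thus $R=\Omega(N^{k+1})=\Omega(n^{k+1})$. ∎

Applying Theorem 2 to the members of a closed class proves both chart lower bounds of the Main Theorem.

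### 3.4 Comparison with Existing Parsers

The *yield* of a word consists of the word and its descendants. Its *blocks* are the maximal intervals of its yield. We recall the following classes.

- A tree has *gap degree at most $g$* if every yield has at most $g+1$ blocks.
- It is *well-nested* if no two disjoint yields interleave in the pattern $abab$. The class $WG_g$ imposes both conditions.
- The class $MG_g$ contains the trees that have a binarization of gap degree at most $g$.
- A tree is *1-endpoint-crossing* if the edges crossing any one edge share an endpoint.
- The class $MH_q$ is defined by a parser whose items are increasing lists of at most $q$ positions. It starts from the items $[i,i+1]$ and joins items at a common end. It may delete an interior position by attaching it to another position of the same item. The goal is $[0,n+1]$.

These classes are closed. A modifier creates no crossing, block or interleaving, and in $MH_q$ it can be attached while deriving what was previously an initial item.

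| Class | Model includes | Published time | Chart lower bound |
|---|---|---|---|
| Projective (Eisner, 1996) | valence | $O(n^3)$ | $\Omega(n^3)$ |
| Projective (Koo and Collins, 2010) | vertical pairs | $O(n^4)$ | $\Omega(n^4)$ |
| 1-endpoint-crossing (Pitler et al., 2013) | valence | $O(n^4)$ | $\Omega(n^4)$ |
| $MH_q$, $q\ge3$ | valence | $O(n^q)$ | $\Omega(n^q)$ |
| $WG_g$, $g\ge1$ | valence | $O(n^{2g+5})$ | $\Omega(n^{2g+5})$ |
| $MG_g$, $g\ge1$ | valence | $O(n^{3g+4})$ | $\Omega(n^{3g+4})$ |

Table 1: Published running times and our lower bounds. The last three parsers are due to Gómez-Rodríguez et al. (2011).

The items of these parsers name every word that can still receive a dependent. One bit for each named word therefore adds valence at a constant factor in cost. To prove a lower bound $\Omega(n^t)$ in Table 1, it suffices to find a member $T$ of the class such that $H(T)$ has a $K_t$ minor.

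**Vertical pairs.** Take the projective tree $0\to1\to2\to3\to4$ with the further edge $1\to5$. Contracting $4$ and $5$ in $H(T)$ gives $K_4$.

**Combs.** A *$t$-comb* has a chain $0\to1\to\dots\to t$, and all later words are leaves attached to the *hubs* $1,\dots,t$. Choose the leaves as follows. First, for each pair of hubs, place two consecutive leaves, one attached to each. Then place two runs of $t$ leaves, each run containing one leaf of each hub. Contract each hub with its leaves from the first stage, and contract each run. The result is $K_{t+2}$.

A 1-comb is projective. A 2-comb is 1-endpoint-crossing, since an edge from one hub is crossed only by edges from the other. A $(q-2)$-comb is in $MH_q$. The parser keeps the hubs and the next position in one item, extends it by one position to attach each leaf, and finally attaches the hubs from right to left.

**Bounded gap degree.** Divide a sentence into segments owned by three chains $X,Y,Z$, in the pattern

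$$Z\,Y\,X\,(Z\,X)^g\,Y\,Z\quad\text{for }WG_g,\qquad (Z\,X\,Y)^{g+1}Z\quad\text{for }MG_g.$$

The number $b$ of boundaries between segments is $2g+4$ and $3g+3$, respectively. Divide every interior segment into a left and a right *front*. Each of the two outer segments is a single front.

Build each chain from the bottom, making each new word the head of the previous one. The chains $X$ and $Y$ fill their fronts outwards from the dividing points of their segments. The chain $Z$ fills its fronts away from the boundaries. Each chain visits its fronts in an order in which every two of them are consecutive at least once. This order determines the lengths of the fronts.

At the first boundary insert three words $y\,h\,y'$, with edges $h\to y\to y'$. At every other boundary insert a leaf attached to $h$. Attach the tops of $X$ and $Y$ to $h$, attach $h$ to the bottom of $Z$, and attach the top of $Z$ to the root.

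Yields within $X$ or $Y$ meet each segment of their chain in an interval. The yield of $h$ has $g+1$ blocks, and $Z$ only extends these blocks. So the gap degree is at most $g$.

In the first pattern, no word of $Y\cup\{y,y'\}$ lies between two words of $X$, and only $h$ lies between $y$ and $y'$. Hence the tree is well-nested. In the second pattern, binarize at $h$ by merging $X$ with its adjacent leaves, then with $Y$, and then with the remaining leaves. Every intermediate yield has $g+1$ blocks, and $y$ is the other child of $h$. Hence the tree is in $MG_g$.

For each boundary, take its two fronts and its inserted words other than $h$. These $b$ sets are disjoint and connected in $H(T)$. Any two boundaries share a chain, which supplies an edge between their sets. The word $h$ is adjacent to all the sets. This gives a $K_{b+1}$ minor and completes Table 1.

## 4 Applications

### 4.1 The Largest Class for Each Exponent

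Let $\mathcal W_k$ be the class of trees of base width at most $k$.

**Corollary 1.** *Consider the model with edge and valence variables, and let $k\ge2$. The class $\mathcal W_k$ is closed and has exact unambiguous charts of size $O(n^{k+1})$. It contains every closed class covered by charts of size $o(n^{k+2})$.*

*Proof.* An inserted modifier has at most two neighbours in $H(T)$, and if it has two, they were previously consecutive. One new bag of size at most three accommodates it. The other claims are Theorems 1 and 2. ∎

In particular, the quartic-time class $\mathcal W_3$ contains both the 1-endpoint-crossing trees and $MH_4$. It is strictly larger than their union. Consider the cross-serial sentence $x_1\cdots x_m\,v_1\cdots v_m$, with edges $0\to v_1$, $v_i\to v_{i+1}$ and $v_i\to x_i$. Its graph is a ladder plus one edge, so its width is at most three.

For $m\ge4$, this tree belongs to neither earlier class. The edge into $x_1$ is crossed by the disjoint edges into $x_2$ and $x_3$. The first attachment in an $MH_q$ derivation would need an item with at least $m+1$ positions.

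### 4.2 Markovization of Higher Order

McDonald and Satta (2007) expected chart parsers to be extensible with non-local information. For closed classes this is true as soon as the parser handles valence.

**Corollary 2.** *Suppose a closed class is covered by polynomial charts under some rich factorization, and fix $d\ge1$. Then it is covered by polynomial charts under every factorization in which each part lies within some node $h$, its $d$ nearest ancestors, and at most $d+1$ consecutive dependents of $h$.*

*Proof.* By Theorem 2 the base width $k$ is finite. Take a decomposition of the base graph of a member, with bags of size at most $k+1$. For each bag $B$, each $h\in B\cup\{0\}$ and each $x\in B$, add the $d$ dependents of $h$ nearest to $x$ on each side.

Let $s$ have head $h$. The bags now containing $s$ are its original bags, together with those that originally contained $h$ and met a certain interval around $s$. If $h=0$, only the interval matters. Intervals are connected in the base graph, so the latter bags form a subtree. That subtree includes an original bag of $s$. We thus still have a tree decomposition.

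Next add to each bag the $d$ nearest ancestors of each of its words, omitting the root. This also preserves the decomposition, because the descendants of a word within distance $d$ form a connected set. The words of every part now share a bag, and bags have size $O(d^2k^2)$. Apply Theorem 1. ∎

### 4.3 Mildly Context-Sensitive Languages

Let words carry symbols from a finite alphabet, to which MSO formulas may refer.

**Corollary 3.** *Let $\mathcal G$ be a definable class of such trees. Suppose its underlying trees lie in a closed class covered by polynomial charts under a rich factorization. Then the sentences of $\mathcal G$ form an LCFRS language.*

*Proof.* By Theorem 2, $\mathcal G$ has finite width. In the proof of Theorem 1, add the symbol of $v$ to each label. The label trees satisfying $\psi$ form a regular tree language. Reading off the sentence is an MSO transduction, whose image is the language of $\mathcal G$.

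String languages that are MSO images of regular tree languages are generated by hyperedge replacement grammars (Courcelle and Engelfriet, 1995). Such string languages are exactly the LCFRS languages (Engelfriet and Heyker, 1991; Weir, 1992). ∎

Conversely, the trees induced by a lexicalized LCFRS have at most $f$ blocks per yield and $\rho$ dependents per word, for constants $f$ and $\rho$ (Kuhlmann, 2013). Give each word a bag containing itself, its dependents, and both ends of each block of each dependent. The bags containing any one word form a path upwards from it. Two consecutive words share the bag of their lowest common ancestor. The base width is therefore at most $\rho(2f+1)$, so all these trees lie in one class $\mathcal W_k$.

## 5 Beyond Bounded Width

### 5.1 Three Standard Classes

Gómez-Rodríguez and Alemany-Puig (2026) report no polynomial exact parser for the following closed classes. Each has infinite base width. By Theorem 2, none has polynomial charts under a rich factorization.

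**Well-nested trees.** Every comb is well-nested, since its yields with more than one word are nested.

**Trees of gap degree at most one.** Take $t$ consecutive intervals, with one edge between each pair and all endpoints distinct. Attach the heads of these edges to the root. Every word's yield has at most two words, and contracting the intervals gives $K_t$.

**2-planar trees.** These are the trees whose edges can be divided into two non-crossing sets. List the rows of a $t\times t$ grid in alternating directions. Make the first row a chain from the root, and attach every other word to the one above it. Edges between two given consecutive rows are nested, so the parity of the row gives the two sets. The graph $H(T)$ contains the grid, whose treewidth is $t$.

### 5.2 Arbitrary Algorithms

We now allow any algorithm. Its input assigns an integer score to each variable, and the score of a tree is the sum over its variables. The algorithm *covers* $\mathcal C$ if it always returns a tree, possibly outside $\mathcal C$, that scores at least as well as every member of $\mathcal C$ of the same length.

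We use the following form of Marx's theorem (Cohen-Addad et al., 2021, Theorem 2.7). Under the Exponential Time Hypothesis (ETH) there is a constant $\alpha>0$ such that, for every fixed graph $H$ of treewidth $k\ge2$, binary constraint satisfaction with constraint graph $H$ and domain size $d$ cannot be decided in time $O(d^{\alpha k/\log k})$.

**Theorem 3.** *Assume ETH and fix a rich factorization. If a closed class is covered by an algorithm running in time $O(n^c)$, with $c\ge1$, then its width $k$ is finite and $k/\log k=O(c)$. The last constant depends only on the factorization.*

*Proof.* Fix a member $T$ with $m$ words and width $k\ge2$. Take a constraint satisfaction instance on $H(T)$ with domain $\{1,\dots,d\}$, where $d\ge2$.

Form a sentence $F_0P_1F_1\cdots P_mF_m$. Each $P_u$ has one word for every pair $(a,a')$ of domain values. The intervals $F_0$ and $F_m$ have one word each. Every other $F_u$ has words $z_0,\dots,z_d$, in this order. Thus $n=O(d^2)$. Writing $P_0=\{0\}$, we *permit* the following edges:

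- from $P_h$ to $P_u$, whenever $(h,u)$ is an edge of $T$;
- within each $P_u$, from $P_1$ to $F_0$, and from $P_m$ to $F_m$;
- for $1\le u<m$, from $(a,a')\in P_u$ to $z_t\in F_u$ if $t<a'$;
- for $1\le u<m$, from $(a,a')\in P_{u+1}$ to $z_t\in F_u$ if $t\ge a$.

Choose words $p_u=(a_u,a'_u)\in P_u$ with $a'_u=a_{u+1}$ for $u<m$. Connect them as in $T$, and attach the rest of $P_u$ to $p_u$. Attach each remaining word to the unique chosen word permitted as its head. We call the result an *assignment tree*. It arises from $T$ by inserting modifiers, so it belongs to the class. Every assignment $(a_1,\dots,a_m)$ is represented by such a tree.

We minimize a sequence of costs lexicographically over all trees. Each cost is a sum of integers attached to variables. Every assignment tree attains the minimum at each of the first four stages.

*Stage 1.* Count the edges that are not permitted. At the minimum there are none, and all words in the intervals $F_u$ are leaves.

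*Stage 2.* Count the edges entering an interval $P_u$ from outside it. At the minimum each $P_u$ has exactly one. Call its dependent $p_u=(a_u,a'_u)$. The other words of $P_u$ descend from $p_u$, so $p_u$ is not a leaf.

*Stage 3.* We force the other words of $P_u$ to be leaves. With valence, count the non-leaves. With vertical pairs, count the pairs whose upper edge lies within some $P_u$.

With horizontal pairs, let $L_i$ be the number of leftward edges from word $i$ minus the number of horizontal pairs among them. This is $1$ if $i$ has a left dependent and $0$ otherwise. Define $R_i$ symmetrically. First minimize $\sum_i(L_i+R_i)$. The last word of $F_{u-1}$ and the first word of $F_u$ can only have heads in $P_u$. At the minimum, therefore, $P_u$ has exactly one position $\ell_u$ with left dependents and one position $r_u$ with right dependents.

If $\ell_u<r_u$, neither could be the head of the other. Both would then have heads outside $P_u$, contrary to Stage 2. Hence $\ell_u\ge r_u$. Next minimize

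$$\sum_i i\,(L_i-R_i)=\sum_u(\ell_u-r_u).$$

This forces $\ell_u=r_u=p_u$.

*Stage 4.* Minimize $\sum_{u<m}(a'_u-a_{u+1})$, charging the values to the edges that enter the $p_u$. Each term is non-negative, since otherwise the word $z_{a'_u}$ of $F_u$ would have no available head. At the minimum every term is zero, and the tree is an assignment tree.

*Stage 5.* Count violated constraints. A constraint between consecutive words $u,u+1$ is tested on $(a_u,a'_u)$ and charged to the edge entering $p_u$. Any other constraint joins two words in an edge or part of $T$. Fix one such edge or part, and charge each copy of it whose words violate the constraint. Exactly one copy occurs in an assignment tree, namely the copy on the $p_u$.

There are at most six costs, each polynomially bounded in $n$. Weight them by decreasing powers of a sufficiently large polynomial in $n$, and negate the sum. This gives scores of $O(\log n)$ bits, computable in $O(n^{2r+1})$ time.

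The highest-scoring trees are exactly the assignment trees with the fewest violations. They belong to the class, so a covering algorithm must return one. This decides the instance in time $O(d^{(4r+2)c})$. Hence $\alpha k/\log k<(4r+2)c$ for every member of width $k\ge2$, which bounds the width of the class. ∎

This completes the proof of the Main Theorem.

## 6 Discussion

For closed classes and rich models, width determines whether polynomial chart parsing is possible and gives its exact exponent. Under ETH, other algorithmic techniques make no further class tractable. They can reduce the exponent by at most a factor of order $\log k$.

Neither of our two assumptions can simply be dropped. Without closure, a class may contain just one tree of each length. It then has linear charts, whatever its width.

For richness, consider the trees obtained by cutting the sentence into intervals, building a projective tree on each, and attaching the top word of each to any position to the left of its interval. This class is closed and contains all combs, so its width is infinite. Yet it has cubic edge-factored charts. We combine Eisner's items with a left-to-right segmentation, and choose the head of each top word independently. Adding one valence variable per word thus raises the chart complexity of this class from at most cubic to superpolynomial.

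Two problems remain. The first is to find the parameter that governs purely edge-factored charts. The second is to give a compact deduction system for $\mathcal W_3$ and measure its treebank coverage. By Corollary 1, no closed class with a quartic chart parser that supports valence can cover more.
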